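# Robust networks cannot always be certified efficiently: A depth lower bound across all widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a neural network is usually certified by multiplying the constants of its layers. Sharp constants are known for individual layers such as softmax, and networks certified in this way were recently shown to approximate every 1-Lipschitz map. We prove that this approximation cannot be made efficient. We construct a 1-Lipschitz function on $\mathbb R^d$ that an explicit ReLU network of polynomial size computes exactly. In every network of polynomial depth that approximates it, even coarsely, the product of the layer constants is at least $d^{1/3-o(1)}$. A bounded product requires depth $\exp(\Omega(d^{1/6}))$. These bounds are unconditional and hold at every width. They allow arbitrary Lipschitz activations and softmax layers, each charged its exact constant, and they extend to the semidefinite certificate LipSDP. They follow from a general theorem: a certified network can barely distinguish a Gaussian from any distribution with the same low-order moments. We derive consequences for certified accuracy and for Wasserstein critics.

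## 1 Introduction

Lipschitz bounds are used to certify adversarial robustness (Szegedy et al., 2014; Tsuzuku et al., 2018), to stabilize generative models (Miyato et al., 2018), and to analyze attention (Kim et al., 2021). The exact constant of a network is NP-hard to compute (Virmaux & Scaman, 2018). A large literature therefore builds networks whose constant can be read off from their layers; see Brau et al. (2026) for a survey.

The basic certificate is the product rule. For a network

$$g=A_L\circ\Phi_L\circ A_{L-1}\circ\cdots\circ\Phi_1\circ A_0,\qquad A_\ell z=W_\ell z+b_\ell, \tag{1}$$

it gives, in the Euclidean norm,

$$\operatorname{Lip}(g)\le\prod_{\ell=0}^L\|W_\ell\|\ \prod_{\ell=1}^L\operatorname{Lip}(\Phi_\ell). \tag{2}$$

One line of work sharpens the factors in (2). Nair (2025) showed that the softmax $\sigma_\lambda(z)_i=e^{\lambda z_i}/\sum_je^{\lambda z_j}$ has constant exactly $\lambda/2$, and used this to improve several bounds for compositions. Another line asks which functions admit a good certificate. Anil et al. (2019) asked whether GroupSort networks with spectrally constrained weights approximate every 1-Lipschitz function. Goujon (2026) and Murari et al. (2026) recently established universality, even for ReLU networks and vector-valued targets.

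Universality leaves open what certification costs. *If a small network is Lipschitz, does some network of comparable size compute nearly the same function and carry a good certificate?* Known obstructions do not settle this. NP-hardness concerns the analysis of a given network, and says nothing about the existence of a better one. The obstructions of Huster et al. (2018) and Anil et al. (2019) depend on the activation. The law of robustness (Bubeck & Sellke, 2021) constrains certified and uncertified networks alike. We show that the answer is no. Our contributions are as follows:

- We prove that matching low-order Gaussian moments fools certified networks of any width, with an error that grows only polylogarithmically in the depth (Theorem 1).
- We construct a polynomial-size 1-Lipschitz ReLU network whose certified approximations either lose a polynomial factor or have depth $\exp(d^{\Omega(1)})$ (Theorem 2). To our knowledge, this is the first superpolynomial separation between Lipschitz networks and certified networks in the Euclidean norm.
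- We exhibit a task that a small network solves robustly, while certified accuracy stays at chance level. We also give an explicit generator with a polylogarithmic seed that fools all spectrally normalized critics of polynomial depth.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|W\|$ for the spectral norm of a matrix. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. The letter $C$ denotes absolute constants.

**Definition 2.1 (Network).** Let $L\ge1$ and $q,n\ge2$. An *$(L,q,n)$-network* is a map $g:\mathbb R^d\to\mathbb R$ of the form (1) in which each $\Phi_\ell$ acts separately on disjoint groups of coordinates. On each group it is either

- an arbitrary Lipschitz map of at most $q$ coordinates, with any number of outputs, or
- a scalar multiple of a softmax $\sigma_\lambda$ of at most $n$ coordinates.

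The widths and weights are unrestricted, and the map may differ from group to group.

ReLU, GELU and MaxMin networks have $q=2$. Convolutions are special affine layers.

**Definition 2.2 (Certificate).** A network is *$\Lambda$-certified* if one of the following holds.

(a) The right side of (2), with the exact constant of every layer, is at most $\Lambda$.

(b) (LipSDP; Fazlyab et al., 2019.) All activations are coordinatewise with slopes in $[0,1]$, and there are nonnegative diagonal matrices $M_\ell$ such that, for all vectors $\xi_0,\dots,\xi_L$,

$$|W_L\xi_L|^2+2\sum_{\ell=1}^L\xi_\ell^\top M_\ell(W_{\ell-1}\xi_{\ell-1}-\xi_\ell)\le\Lambda^2|\xi_0|^2. \tag{3}$$

Either condition implies $\operatorname{Lip}(g)\le\Lambda$. Condition (a) also covers the usual rules for residual connections. Two branches with certificates $\Lambda_1,\Lambda_2$ can be normalized and run in parallel, with weights $\sqrt{\Lambda_i}$ at both ends, which certifies $\Lambda_1+\Lambda_2$ for their sum. The layer $z-2W^\top\mathrm{ReLU}(Wz+b)$ with $\|W\|\le1$ (Meunier et al., 2022) equals $U^\top\Phi(Uz)$, where $Uz=(Wz,(I-W^\top W)^{1/2}z)$ is an isometry and $\Phi$ is coordinatewise and 1-Lipschitz.

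**Lemma 1 (Softmax constant; Nair, 2025).** On two or more coordinates, $\operatorname{Lip}(\sigma_\lambda)=\lambda/2$.

**Definition 2.3 (Moment matching).** A probability measure $\mu$ on $\mathbb R^d$ is *$t$-matching* if $\mathbb E_\mu P=\mathbb E_\gamma P$ for every polynomial $P$ of degree at most $t$.

For $f\in L^2(\gamma)$, let $f_k$ be its Hermite component of degree $k$, and let $\Pi_Df=\sum_{k\le D}f_k$. The Ornstein–Uhlenbeck semigroup is

$$T_sf(x)=\mathbb E_{Y\sim\gamma}f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Y\big)=\sum_ke^{-sk}f_k(x).$$

It is a contraction on every $L^p(\gamma)$. We use the following standard facts (Janson, 1997).

**Lemma 2 (Gaussian analysis).**

(a) If $P$ has degree at most $k$ and $p\ge2$, then $\|P\|_p\le(p-1)^{k/2}\|P\|_2$.

(b) If $e^{-s}=1/\sqrt3$, then $\|T_sf\|_4\le\|f\|_2$.

(c) If $f$ is smooth with bounded derivatives, then $\mathbb E_\gamma|\nabla^jf|^2=\sum_kk(k-1)\cdots(k-j+1)\|f_k\|_2^2$.

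Finally, we need codes that can be decoded efficiently but look uniform on small sets of coordinates. We write bits as $\pm1$.

**Lemma 3 (Codes; Guruswami, in Shpilka, 2009).** There are a constant $\zeta\in(0,1/4)$ and explicit binary linear codes $\mathcal C\subset\{\pm1\}^d$, for infinitely many $d$, with dual distance greater than $\zeta d$ and a polynomial-time decoder that corrects any $\zeta d$ errors.

The dual distance condition says that any $\lfloor\zeta d\rfloor$ coordinates of a uniform codeword are independent uniform signs.

## 3 Main Results

If two distributions can be coupled so that their samples are close, no Lipschitz function separates them. We show that moment matching provides a *signed* coupling of this kind, and that every layer of a network treats it almost as a true coupling. The key tool says that a smoothed indicator is very close to a low-degree sum of squares, in any dimension.

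**Proposition 1 (Sum-of-squares approximation).** There are absolute constants $C_0,C_1$ with the following property. Let $D\ge1$ and $K\ge\max(2,\ln D)$ be integers, and set

$$\tau=C_0K^{11/3}D^{-2/3},\qquad \eta=C_1e^{-K/2}.$$

If $\tau\le1$, then for every measurable $A\subset\mathbb R^d$ there are real polynomials $P,S$ of degree at most $D$ with

$$\|T_\tau1_A-P\|_2+\|P-P^2-S^2\|_2\le\eta\sqrt{\gamma(A)},\qquad \mathbb E_\gamma(P^2+S^2)\le(1+\eta)\gamma(A).$$

The degree is only polylogarithmic in $1/\eta$, which is what allows us to treat very deep networks. The proof is in Appendix A.1.

Fix such $D,K,\tau,\eta$ and a $4D$-matching measure $\mu$. For a vector-valued function $h$ that is square integrable under both measures, define $Rh=T_\tau\Pi_Dh$ coordinatewise. Since $Rh$ is a polynomial, it can be evaluated under $\mu$. Set

$$\mathcal B(h,h')=\mathbb E_\mu\langle Rh,h'\rangle,\qquad \mathcal E(h)=\mathbb E_\gamma|h|^2+\mathbb E_\mu|h|^2-2\mathcal B(h,h).$$

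The quantity $\mathcal E(h)$ plays the role of $\mathbb E|h(x)-h(y)|^2$ under a coupling of $\gamma$ and $\mu$. We write $\mathcal E(h,h')$ for the associated symmetric bilinear form. Errors are measured by

$$V(h)=\min_c\big(\mathbb E_\gamma|h-c|^2+\mathbb E_\mu|h-c|^2\big)=\mathbb E|h(x)-h(x')|^2,$$

where $x,x'$ are independent samples of $(\gamma+\mu)/2$. Both $\mathcal E$ and $V$ are additive over coordinates, and $V(\phi\circ h)\le\operatorname{Lip}(\phi)^2V(h)$.

**Lemma 4 (Basic properties).** The form $\mathcal E$ is positive semidefinite, and

$$|\mathbb E_\mu h-\mathbb E_\gamma h|^2\le\mathcal E(h)\le2V(h),\qquad \mathcal E(Wh+b)\le\|W\|^2\mathcal E(h),\qquad \mathcal E(\mathrm{id})\le2\tau d.$$

*Proof.* Moment matching gives $\mathbb E_\mu|Rh|^2=\mathbb E_\gamma|Rh|^2\le\mathbb E_\gamma|h|^2$ and $\mathbb E_\mu Rh=\mathbb E_\gamma h$. Hence

$$\mathcal E(h)\ge\mathbb E_\mu|h-Rh|^2\ge|\mathbb E_\mu h-\mathbb E_\gamma h|^2.$$

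The form vanishes on constants, so it is translation invariant. Cauchy–Schwarz then gives $\mathcal E\le2V$. The affine bound holds because the matrix $(\mathcal E(h_i,h_j))_{ij}$ is positive semidefinite. Finally, $\mathcal E(\mathrm{id})=2d(1-e^{-\tau})$. ∎

The next result treats the nonlinear layers. It is proved in Appendix A.2.

**Proposition 2 (Nonlinear layers).** Let $q\ge2$ and $\theta\in(0,1/2]$, and set

$$N=\big(2+\log_2(3^D/\theta^2)\big)(5/\theta)^q,\qquad \delta=32\theta+16\eta N.$$

(a) If $h$ has at most $q$ coordinates and $\phi$ is 1-Lipschitz, then $\mathcal E(\phi\circ h)\le\mathcal E(h)+\delta V(h)$.

(b) If $h$ has at most $n$ coordinates, then $\mathcal E(\sigma_\lambda\circ h)\le(\lambda/2)^2\big[\mathcal E(h)+25n\delta V(h)\big]$.

It matters that (b) has the sharp constant of Lemma 1, because any fixed loss would compound over the layers. Applying these estimates layer by layer gives our first main result.

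**Theorem 1 (Moment matching fools certified networks).** Let $\mu$ be $t$-matching with $t\ge4$, and let $g$ be a $\Lambda$-certified $(L,q,n)$-network of any width. For every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$,

$$\big|\mathbb E_\mu\psi(g)-\mathbb E_\gamma\psi(g)\big|\le C\Lambda\sqrt d\ \frac{\big(q\ln(Lnt)\big)^2}{t^{1/3}}.$$

The proof is in Appendix A.3. For a general $\Lambda$-Lipschitz function, the left side can be of order $\Lambda\sqrt d$ even when $t$ is proportional to $d$. Our second main result shows that a small network achieves this.

Take a code $\mathcal C$ from Lemma 3. Let $\mu_{\mathcal C}$ be the law of $(c_1|Y_1|,\dots,c_d|Y_d|)$, where $c$ is a uniform codeword and $Y\sim\gamma$ is independent of $c$. Any $\lfloor\zeta d\rfloor$ of these coordinates are independent standard Gaussians, so $\mu_{\mathcal C}$ is $\lfloor\zeta d\rfloor$-matching.

**Theorem 2 (Separation).** There are constants $c_0,c_1>0$ such that, for infinitely many $d$, there is an explicit ReLU network $F:\mathbb R^d\to\mathbb R$ of size $d^{O(1)}$ with the following properties.

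(a) $F$ is 1-Lipschitz on $\mathbb R^d$. With probability $1-e^{-\Omega(d)}$, it equals $c_0\sqrt d$ under $\mu_{\mathcal C}$ and $-c_0\sqrt d$ under $\gamma$.

(b) Let $g$ be a $\Lambda$-certified $(L,q,n)$-network of any width. If $|g-F|\le c_0\sqrt d/2$ with probability at least $3/4$ under $(\mu_{\mathcal C}+\gamma)/2$, then

$$\Lambda\ge\frac{c_1\,d^{1/3}}{\big(q\ln(Lnd)\big)^2}.$$

The proof is in Appendix A.4. Some restriction on $q$ is necessary, since for $q=d$ the function $F$ is itself an admissible activation.

*Remark.* Theorem 1 is analogous to the theorem of Braverman (2010) that bounded independence fools constant-depth circuits. Theorem 2 is analogous to the separation of monotone from general circuits by Tardos (1988). Several ingredients have precedents.

- Lee et al. (2015) combine signed measures with approximation by low-degree squares to prove lower bounds for semidefinite programs.
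- Gatmiry et al. (2024) approximate the score of a Gaussian mixture by low-degree polynomials, using high-order smoothness.
- Lemma 5 in the appendix is a dual Gaussian form of the heat-smoothing estimates of Mendel & Naor (2014) and Eskenazis & Ivanisvili (2020).
- Holmgren & Wein (2021) use the codes of Lemma 3 to defeat low-degree tests. Degwekar et al. (2019) use codes to show that robust classification is hard under computational assumptions.

The next example shows that the exponent $1/3$ in Theorem 1 cannot be replaced by any number above $1/2$.

**Example (Limit on the exponent).** Let $Z$ be the zero set of the Hermite polynomial of degree $t$, and let $\mu$ be the product of $d$ copies of the Gauss quadrature measure on $Z$. Then $\mu$ is $t$-matching. The function $g(x)=d^{-1/2}\sum_i\operatorname{dist}(x_i,Z)$ is a 1-certified network with $L=1$, and it vanishes under $\mu$. By Sturm comparison, points of $Z$ are at least $\pi/\sqrt{t+1/2}$ apart. Hence $\mathbb E_\gamma g=\Omega(\sqrt{d/t})$.

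## 4 Implications of the Lower Bound

In this section, $q$ is bounded and $n$ is polynomial in $d$.

### 4.1 Universal approximation cannot be made efficient

By Goujon (2026) and Murari et al. (2026), the function $F$ can be approximated on compact sets by 1-certified networks. Theorem 2(b) bounds the cost of any such construction.

**Corollary 1 (Cost of a certificate).** Fix $\beta\in[0,1/3)$. An $O(d^\beta)$-certified network that approximates $F$ as in Theorem 2(b) has depth $\exp\big(\Omega(d^{1/6-\beta/2})\big)$.

Thus no procedure converts every Lipschitz network into a certified one with polynomial overhead, even if it may lose a factor $d^{0.33}$ in the constant. Better estimates for individual layers cannot help, since Definition 2.2 already uses the exact constants.

### 4.2 Certified accuracy

Draw a uniform label $y\in\{\pm1\}$. Draw $x$ from $\mu_{\mathcal C}$ if $y=1$, and from $\gamma$ otherwise. A $\Lambda$-certified score $g$, with $\Lambda>0$, certifies radius $\rho$ at $(x,y)$ when $y\,g(x)\ge\Lambda\rho$.

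**Corollary 2 (Robustness without a certificate).** With probability $1-e^{-\Omega(d)}$, the classifier $\operatorname{sign}F$ is correct on the whole open ball of radius $c_0\sqrt d$ around $x$. Every $\Lambda$-certified network of polynomial depth satisfies

$$\Pr[\,y\,g(x)\ge\Lambda\rho\,]\le\frac12+O\Big(\frac{d^{1/6}\ln^2d}{\rho}\Big).$$

The first claim follows from Theorem 2(a). The second is inequality (10) in Appendix A.4 with $m=\Lambda\rho$. So a small network tolerates perturbations proportional to the norm of the input, while certified accuracy is already $1/2+o(1)$ at radius $d^{0.17}$.

### 4.3 Spectrally normalized Wasserstein critics

The method also applies to binary data. The proof is in Appendix A.5.

**Theorem 3 (Bounded independence).** Let $\nu$ be a distribution on $\{\pm1\}^d$ under which any $t\ge4$ coordinates are independent uniform signs, and let $U$ be the uniform distribution. Every $\Lambda$-certified $(L,q,n)$-network satisfies

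$$|\mathbb E_\nu g-\mathbb E_Ug|\le C\Lambda\sqrt d\ \frac{q\ln(Lnt)}{t^{1/6}}.$$

Such a $\nu$ is generated from $O(t\log d)$ random bits by evaluating a random polynomial of degree less than $t$ over a binary field. Take $t=\lceil\ln^7d\rceil$. The support of $\nu$ then has $\exp(O(\ln^8d))$ points. By Hoeffding's inequality, a uniform point is with high probability at distance at least $(\sqrt2-o(1))\sqrt d$ from all of them. The Wasserstein-1 distance between $\nu$ and $U$ is therefore at least $(\sqrt2-o(1))\sqrt d$.

Nevertheless, every 1-certified critic of polynomial depth and any width reports a distance $o(\sqrt d)$. Chen et al. (2022) proved a failure of this type for unconstrained ReLU critics under a cryptographic assumption. For certified critics, no assumption is needed.

## Conclusion

Certified networks approximate every Lipschitz function, but they can need depth $\exp(d^{\Omega(1)})$ to match a Lipschitz network of polynomial size. The reason is that they are nearly blind to differences that low-order moments do not reveal.

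We do not know whether the exponent $1/3$ can be raised to $1/2$. Our results concern global Euclidean certificates. They do not cover local verification, or a large attention layer certified as a single block. Our hard distribution comes from coding theory, and whether natural data exhibit the same obstruction is open.

## A Appendix

### A.1 Proof of Proposition 1

Since we will square our approximating polynomials, we need approximation in $L^4$ as well as in $L^2$.

**Lemma 5 (Polynomial approximation of the semigroup).** For $0<s\le1/2$ and $D\ge1$, there is a real linear operator $Q$, with values in the polynomials of degree at most $D$, such that

$$\|(T_s-Q)f\|_p\le2s^{-1}e^{-Ds^{3/2}/10}\|f\|_p\qquad(p=2,4).$$

*Proof.* For a polynomial $f$ and complex $z$, let $T_zf=\sum_ke^{-zk}f_k$. We first check that $T_z$ contracts $L^2$ and $L^4$ when $|\arg z|\le\pi/3$. For $L^2$ this is clear. For $L^4$, put $v=T_{re^{i\alpha}}f$ with $|\alpha|\le\pi/3$. Gaussian integration by parts gives

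$$\frac{d}{dr}\mathbb E|v|^4=-4\operatorname{Re}\Big(e^{i\alpha}\,\mathbb E\Big[2|v|^2|\nabla v|^2+\bar v^2\sum_j(\partial_jv)^2\Big]\Big)\le-4(2\cos\alpha-1)\,\mathbb E|v|^2|\nabla v|^2\le0.$$

Let $\Gamma$ be the boundary of the triangle with vertices $0$ and $1\pm i\sqrt3$. By Cauchy's formula,

$$T_sf=\frac1{2\pi i}\oint_\Gamma\frac{\exp\big(D(z^{3/2}-s^{3/2})/10\big)}{z-s}\,T_zf\,dz.$$

Define $Qf$ as the integral over the vertical side only, with $f$ replaced by $\Pi_Df$. It is real by conjugation symmetry.

The two slanted sides have total length 4. On them, $\operatorname{Re}z^{3/2}=0$ and $|z-s|\ge s\sqrt3/2$. They contribute at most $s^{-1}e^{-Ds^{3/2}/10}\|f\|_p$.

The vertical side has length $2\sqrt3$. On it, $|z|^{3/2}\le3$ and $|z-s|\ge1/2$. By Lemma 2(b),

$$\|T_z(I-\Pi_D)f\|_4\le(\sqrt3/e)^D\|f\|_2\le e^{-0.45D}\|f\|_2.$$

This side therefore contributes at most $2e^{-0.15D}\|f\|_p$ to $(T_s-Q)f$. Adding the two bounds proves the lemma for polynomials, and density extends it to all $f$. ∎

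We now prove the proposition, with $C_0=144\cdot2^{13}\cdot40^{2/3}$.

**Step 1: An approximate identity.** Set $\kappa=\sqrt{\gamma(A)}$ and $\epsilon=e^{-K}$. Define

$$u=T_\tau1_A,\qquad w=u\sqrt{\frac{1+\epsilon-u}{u+\epsilon}}.$$

Both functions are smooth with values in $[0,1]$, and $\mathbb E_\gamma u=\kappa^2$. Since $u^2+w^2=(1+2\epsilon)u^2/(u+\epsilon)$, we have

$$u^2+w^2\le(1+2\epsilon)u,\qquad |u-u^2-w^2|\le\frac{\epsilon u}{u+\epsilon}\le\sqrt{\epsilon u}. \tag{4}$$

In particular, $\|f\|_4^4\le\|f\|_2^2\le2\kappa^2$ for $f\in\{u,w\}$.

**Step 2: Derivative bounds.** Fix $x$, and put $v(Y)=1_A(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,Y)$. Differentiating the Gaussian density gives

$$\nabla^ju(x)=(e^{2\tau}-1)^{-j/2}\,\mathbb E[v(Y)H_j(Y)],$$

where $H_j$ is the Hermite tensor of order $j$. For a symmetric unit tensor $\Theta$, the polynomial $\langle\Theta,H_j\rangle$ has degree $j$ and $L^2$ norm $\sqrt{j!}$. Apply Hölder's inequality with exponent $K$, followed by Lemma 2(a). Doing the same for the complement of $A$, we obtain

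$$\frac{|\nabla^ju(x)|}{j!}\le\Big(\frac K\tau\Big)^{j/2}\min\{u(x),1-u(x)\}^{1-1/K}\qquad(j\ge1).$$

Let $r=\frac1{12}\sqrt{\tau/K}$, and define $[f]=\sum_{j\ge0}r^j|\nabla^jf(x)|/j!$. Symmetrization does not increase the norm of a tensor, so the Leibniz rule gives $[f_1f_2]\le[f_1][f_2]$. The function $\Delta=u-u(x)$ satisfies

$$[\Delta]\le\tfrac1{11}\min\{u(x),1-u(x)\}^{1-1/K}.$$

For $y\in[0,1]$ we have $y^{1-1/K}\le\sqrt y$ and $y^{1-1/K}\le e(y+\epsilon)$. Therefore

$$[u]\le\tfrac{12}{11}\sqrt{u(x)},\qquad [\Delta]\le\tfrac14(u(x)+\epsilon),\qquad [\Delta]\le\tfrac14(1+\epsilon-u(x)).$$

The binomial series for the exponents $\pm1/2$ have coefficients of modulus at most 1. Expanding in powers of $\Delta$ gives $[(u+\epsilon)^{-1/2}]\le\frac43\epsilon^{-1/2}$ and $[(1+\epsilon-u)^{1/2}]\le\frac43\sqrt2$. Hence $[w]\le3\sqrt{u(x)/\epsilon}$, and so

$$\mathbb E_\gamma|\nabla^Kf|^2\le9\,(K!)^2r^{-2K}e^K\kappa^2\qquad\text{for }f\in\{u,w\}. \tag{5}$$

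**Step 3: Polynomial approximants.** Fix $f\in\{u,w\}$, and set

$$s=\frac{r^2}{2^{13}K^2}=\Big(\frac{40K}D\Big)^{2/3},\qquad k_0=\frac1{16s}=\frac{512K^2}{r^2}.$$

Since $\tau\le1$, we have $s\le1/2$ and $k_0\ge2K$. For $k>k_0$, the product $k(k-1)\cdots(k-K+1)$ is at least $(k_0/2)^K$. Lemma 2(c) and (5) then give

$$\sum_{k>k_0}\|f_k\|_2^2\le9\,(e/256)^K\kappa^2.$$

For $k\le k_0$, we have $1-e^{-sk}\le1/16$. Together these imply

$$\|(I-T_s)^Kf\|_2\le4(\sqrt e/16)^K\kappa.$$

Also $\|(I-T_s)^Kf\|_\infty\le2^K$. The inequality $\|\cdot\|_4^2\le\|\cdot\|_2\|\cdot\|_\infty$ yields $\|(I-T_s)^Kf\|_4\le2\cdot2^{-K}\sqrt\kappa$.

Now write

$$f=(I-T_s)^Kf+T_s\tilde f,\qquad \tilde f=\sum_{i=0}^{K-1}(I-T_s)^if,$$

and note that $\|\tilde f\|_p\le2^K\|f\|_p$. Because $1/s\le D\le e^K$, the error factor in Lemma 5 is at most $2e^{-3K}\le4^{-K}$. Thus the polynomial $\hat f=Q\tilde f$ satisfies

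$$\|f-\hat f\|_2\le6\cdot2^{-K}\kappa,\qquad \|f-\hat f\|_4\le4\cdot2^{-K}\sqrt\kappa. \tag{6}$$

**Step 4: Conclusion.** Take $P=\hat u$ and $S=\hat w$. For $f\in\{u,w\}$, (6) gives

$$\|f^2-\hat f^2\|_2\le\|f-\hat f\|_4\|f+\hat f\|_4\le C2^{-K}\kappa,\qquad \|\hat f\|_2^2\le\|f\|_2^2+C2^{-K}\kappa^2.$$

By (4), $\|u-u^2-w^2\|_2\le e^{-K/2}\kappa$ and $\mathbb E_\gamma(u^2+w^2)\le(1+2\epsilon)\kappa^2$. Since $2^{-K}\le e^{-K/2}$, both claims follow for a large enough $C_1$. ∎

### A.2 Proof of Proposition 2

**Bounds on rectangles.** We first show that, for measurable sets $A,B$ and $\omega=\eta\sqrt{\gamma(A)\mu(B)}$,

$$-\omega\le\mathcal B(1_A,1_B)\le\min\{(1+\eta)\gamma(A),\ \mu(B)\}+\omega. \tag{7}$$

Take $P,S$ from Proposition 1, and let $J=P-P^2-S^2$. The polynomials $J$ and $R1_A-P=\Pi_D(T_\tau1_A-P)$ have degree at most $2D$. Their $L^2$ norms are therefore the same under $\mu$ as under $\gamma$. By Cauchy–Schwarz,

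$$\mathbb E_\mu\big[(|J|+|R1_A-P|)1_B\big]\le\omega.$$

Pointwise, we have

$$-|J|\le P\le P^2+S^2+|J|,\qquad P\le1+|J|.$$

For the last inequality, note that $P>1$ implies $P-1\le P^2-P\le|J|$. Integrating over $B$ and using $\mathbb E_\mu(P^2+S^2)\le(1+\eta)\gamma(A)$ proves (7).

**Proof of (a).** The case $V(h)=0$ is trivial. After translating and rescaling, we may assume that $V(h)=\mathbb E_\gamma|h|^2+\mathbb E_\mu|h|^2=1$ and $\phi(0)=0$. Put $m(a)=|a|^2-|\phi(a)|^2\ge0$. We must prove that

$$\mathcal D(h):=\mathcal E(h)-\mathcal E(\phi\circ h)=\mathbb E_\gamma m(h)+\mathbb E_\mu m(h)-2\mathcal B(h,h)+2\mathcal B(\phi\circ h,\phi\circ h)$$

is at least $-\delta$.

*Truncation.* Let $M=3^D/\theta^2$. The event $E=\{|h|>M\}$ has probability at most $M^{-2}$ under each measure. By Hölder's inequality, Lemma 2(a) and moment matching, every polynomial $P$ of degree at most $D$ satisfies $\mathbb E[P^21_E]\le\theta^2\,\mathbb EP^2$ under each measure. By duality, $\|\Pi_D(v1_E)\|_2\le\theta\|v\|_2$.

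So inserting $1_E$ into either argument of $\mathcal B$ gives a bilinear form of norm at most $\theta$ on $L^2(\gamma)\times L^2(\mu)$. Let $h'=h1_{E^c}$. Then $\phi\circ h'=(\phi\circ h)1_{E^c}$ and $m(h')\le m(h)$. It follows that $\mathcal D(h)\ge\mathcal D(h')-8\theta$.

*Rounding.* For $0\le i\le\lceil\log_2M\rceil$, take a $\theta2^{i-1}$-net of the ball of radius $2^i$ with at most $(5/\theta)^q$ points. Rounding to these nets gives a function $\bar h$ with at most $N$ values and $|\bar h-h'|\le\theta\max(1/2,|h'|)$.

In $L^2(\gamma+\mu)$, the rounding error has norm at most $2\theta$, and $\bar h$ has norm at most 2. The same bounds hold after composing with $\phi$. By Lemma 4, each of the two terms of $\mathcal D$ changes by at most $12\theta$. Thus $\mathcal D(h')\ge\mathcal D(\bar h)-24\theta$.

*Passing to nonnegative weights.* For values $a,b$ of $\bar h$, let $\gamma_a=\gamma(\bar h=a)$ and $\mu_b=\mu(\bar h=b)$. Define

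$$\beta_{ab}=\mathcal B(1_{\bar h=a},1_{\bar h=b}),\qquad \beta'_{ab}=\frac{(\beta_{ab}-\eta\sqrt{\gamma_a\mu_b})^+}{1+\eta}.$$

Fix $a$, and let $B$ be the union of the cells $\{\bar h=b\}$ with $\beta'_{ab}>0$. Subadditivity of the square root and (7) give

$$(1+\eta)\sum_b\beta'_{ab}\le\mathcal B(1_{\bar h=a},1_B)-\eta\sqrt{\gamma_a\mu(B)}\le(1+\eta)\gamma_a.$$

In the same way, $\sum_a\beta'_{ab}\le\mu_b$. The lower bound in (7) and the bound $|\beta_{ab}|\le\sqrt{\gamma_a\mu_b}$ show that $|\beta_{ab}-\beta'_{ab}|\le2\eta\sqrt{\gamma_a\mu_b}$.

Let $k_{ab}=\langle a,b\rangle-\langle\phi(a),\phi(b)\rangle$, so that $|k_{ab}|\le2|a||b|$. Since $m\ge0$,

$$\mathcal D(\bar h)\ge\sum_{a,b}\beta'_{ab}\big(m(a)+m(b)-2k_{ab}\big)-8\eta\Big(\sum_a\sqrt{\gamma_a}|a|\Big)\Big(\sum_b\sqrt{\mu_b}|b|\Big).$$

The first sum is nonnegative, because $m(a)+m(b)-2k_{ab}=|a-b|^2-|\phi(a)-\phi(b)|^2$. The subtracted term is at most $16\eta N$ by Cauchy–Schwarz. Hence $\mathcal D(h)\ge-32\theta-16\eta N=-\delta$.

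**Proof of (b).** By rescaling $h$, we may take $\lambda=1$. We may also assume that $h$ has exactly $n$ coordinates. We split the sharp softmax inequality into $n-1$ two-dimensional inequalities.

Let $\varphi(a)=a\ln a-a^2$ and $G(a_1,a_2)=\varphi(a_1)+\varphi(a_2)-\varphi(a_1+a_2)$. On the triangle $a_1,a_2>0$, $a_1+a_2\le1$,

$$v^\top\nabla^2G\,v=\frac{(a_2v_1-a_1v_2)^2}{a_1a_2(a_1+a_2)}+4v_1v_2\ge\frac{(a_2v_1+a_1v_2)^2}{a_1a_2}\ge0.$$

So $\nabla G$ is monotone there. Equivalently, $a-\nabla G(a)$ is a 1-Lipschitz function of $a+\nabla G(a)$. By Kirszbraun's theorem, that function extends to a 1-Lipschitz map of $\mathbb R^2$.

Write $\pi=\sigma_1\circ h$. For $1\le k<n$, put $a^k=(\pi_1+\dots+\pi_k,\ \pi_{k+1})$ and $b^k=\nabla G(a^k)$. We have $\partial_1G=\ln\frac{a_1}{a_1+a_2}+2a_2$, and symmetrically for $\partial_2G$. As a function of $h$, the logarithm is a difference of two log-sum-exp functions, so it is 2-Lipschitz. Each coordinate of $a^k$ is $\frac12$-Lipschitz in $h$. Hence $a^k+b^k$ is 5-Lipschitz in $h$, and part (a) gives

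$$4\mathcal E(a^k,b^k)=\mathcal E(a^k+b^k)-\mathcal E(a^k-b^k)\ge-25\delta V(h).$$

The sum over $k$ telescopes. Since $\sum_i\pi_i=1$ and $\ln\pi_i-h_i$ does not depend on $i$,

$$\sum_k\mathcal E(a^k,b^k)=\sum_i\mathcal E\big(\pi_i,\varphi'(\pi_i)\big)=\mathcal E(\pi,h)-2\mathcal E(\pi).$$

Therefore

$$\mathcal E(h)-4\mathcal E(\pi)=\mathcal E(h-2\pi)+4\big[\mathcal E(\pi,h)-2\mathcal E(\pi)\big]\ge-25n\delta V(h).\qquad∎$$

### A.3 Proof of Theorem 1

Take $D=\lfloor t/4\rfloor$, $\theta=1/(Lnt)$ and $K=\lceil Cq\ln(Lnt)\rceil$. If $C$ is large enough, then $K\ge\max(2,\ln D)$ and $\eta N\le\theta$, so $\delta\le48\theta$.

Coupling $\gamma$ and $\mu$ independently bounds the left side of the theorem by $\Lambda\sqrt{2d}$. This suffices if $\tau>1$, so assume $\tau\le1$.

Let $z_0$ be any square-integrable map into $\mathbb R^d$. Define $h_\ell=A_{\ell-1}\circ z_{\ell-1}$ and $z_\ell=\Phi_\ell\circ h_\ell$. We claim that

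$$\mathcal E(g\circ z_0)\le\Lambda^2\big[\mathcal E(z_0)+25Ln\delta V(z_0)\big]. \tag{8}$$

**Case (i): The product certificate.** The constant of $\Phi_\ell$ is the largest constant of its blocks. Sum Proposition 2 over the blocks, using Lemma 1 and the additivity of $\mathcal E$ and $V$. This gives

$$\mathcal E(z_\ell)\le\operatorname{Lip}(\Phi_\ell)^2\big[\mathcal E(h_\ell)+25n\delta V(h_\ell)\big],$$

whatever the number of blocks. Lemma 4 handles the affine layers, and each layer multiplies $V$ by at most the square of its constant. Induction on $\ell$ proves (8).

**Case (ii): The semidefinite certificate.** Since $\mathcal E$ is positive semidefinite, (3) remains valid when the vectors $\xi_\ell$ are replaced by the functions $z_\ell$ and products are replaced by $\mathcal E$. Thus

$$\mathcal E(g\circ z_0)+2\sum_{\ell,i}(M_\ell)_{ii}\,\mathcal E(z_{\ell i},h_{\ell i}-z_{\ell i})\le\Lambda^2\mathcal E(z_0).$$

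If an activation $\phi$ has slopes in $[0,1]$, then $2\phi-\mathrm{id}$ is 1-Lipschitz. By Proposition 2(a),

$$4\mathcal E(z_{\ell i},h_{\ell i}-z_{\ell i})=\mathcal E(h_{\ell i})-\mathcal E(2z_{\ell i}-h_{\ell i})\ge-\delta V(h_{\ell i}).$$

To sum these errors, fix $\ell$ and two points $x,x'$. In (3), take $\xi_j=z_j(x)-z_j(x')$ for $j<\ell$, take $\xi_\ell=\frac12(h_\ell(x)-h_\ell(x'))$, and take $\xi_j=0$ for $j>\ell$. All terms on the left are then nonnegative, so

$$\sum_i(M_\ell)_{ii}\big(h_{\ell i}(x)-h_{\ell i}(x')\big)^2\le2\Lambda^2|z_0(x)-z_0(x')|^2.$$

Averaging over $x,x'$ gives $\sum_i(M_\ell)_{ii}V(h_{\ell i})\le2\Lambda^2V(z_0)$. The total error is at most $L\delta\Lambda^2V(z_0)$, which proves (8).

In both cases, one more application of Proposition 2(a) gives

$$\mathcal E(\psi\circ g\circ z_0)\le\Lambda^2\big[\mathcal E(z_0)+CV(z_0)/t\big]. \tag{9}$$

Take $z_0=\mathrm{id}$, for which $V(z_0)=2d$. By Lemma 4,

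$$|\mathbb E_\mu\psi(g)-\mathbb E_\gamma\psi(g)|^2\le C\Lambda^2d\,(\tau+1/t)\le C\Lambda^2d\,K^{4}t^{-2/3}.\qquad∎$$

### A.4 Proof of Theorem 2

Let $\alpha=\zeta/8$. Let $\chi(x)$ be the vector obtained by clipping each $x_i/\alpha$ to $[-1,1]$. Define

$$f_c(x)=\operatorname{clip}_{[0,1]}\Big(2-\frac4{\zeta d}\sum_i|c_i-\chi(x)_i|\Big),\qquad f=\max_{c\in\mathcal C}f_c,\qquad F=\frac{\zeta^2\sqrt d}{32}\Big(f-\frac12\Big),$$

and set $c_0=\zeta^2/64$.

**Proof of (a).** Each $f_c$ has Lipschitz constant at most $4/(\zeta\alpha\sqrt d)=32/(\zeta^2\sqrt d)$. So does their maximum, and hence $F$ is 1-Lipschitz.

Under $\mu_{\mathcal C}$, with underlying codeword $c$, the sum in $f_c$ is at most the number of indices with $|Y_i|<\alpha$. Each index has this property with probability at most $\zeta/8$. By Hoeffding's inequality, the sum is at most $\zeta d/4$ with probability $1-e^{-\Omega(d)}$, and then $f=1$.

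If $f(x)>0$, then $\operatorname{sign}(x)$ is within Hamming distance $\zeta d/2$ of a codeword. The balls of radius $\zeta d$ around the codewords are disjoint, and each is $e^{\Omega(d)}$ times larger than the ball of half the radius. Under $\gamma$ the signs are uniform, so $\gamma(f>0)\le e^{-\Omega(d)}$.

**A small network for $F$.** Modify the decoder so that it always returns a codeword, using a fixed one when decoding fails. Convert it into a Boolean circuit of polynomial size, and simulate each gate by a constant number of ReLUs. The resulting network $\mathrm{Dec}$ is correct on inputs in $\{\pm1\}^d$.

Divide $[-\alpha/2,\alpha/2]$ into $d+1$ equal intervals $I_j$. For each $j$, define two functions of $x$.

- The vector $b^j(x)$ applies to each coordinate the ramp that rises from $-1$ to $1$ across the middle third of $I_j$.
- The penalty $p_j(x)$ sums, over the coordinates, the trapezoid that equals 1 on that middle third and vanishes outside the interior of $I_j$.

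We claim that

$$f(x)=\max_j\big(f_{\mathrm{Dec}(b^j(x))}(x)-p_j(x)\big)^+.$$

If $b^j(x)\notin\{\pm1\}^d$, then $p_j(x)\ge1$ and the $j$th term vanishes. Otherwise $\mathrm{Dec}$ returns a codeword, and the term is at most $f(x)$.

Conversely, suppose that $f(x)=f_c(x)>0$. Each index with $c_ix_i\le\alpha/2$ contributes at least $1/2$ to the sum in $f_c$, so there are fewer than $\zeta d$ such indices. Some $I_j$ has no coordinate of $x$ in its interior. For this $j$, the penalty is zero, and $b^j(x)$ is a sign vector that agrees with $c$ wherever $c_ix_i>\alpha/2$. The decoder returns $c$, and the $j$th term equals $f(x)$.

The right side of the claimed identity is a ReLU network of polynomial size. Hence so is $F$.

**Proof of (b).** For $m>0$, apply Theorem 1 with $t=\lfloor\zeta d\rfloor$ and $\psi(a)=\operatorname{clip}_{[0,2m]}(a+m)$. We have

$$\mathbb E_{\mu_{\mathcal C}}\psi(g)\ge2m\,\mu_{\mathcal C}(g\ge m),\qquad \mathbb E_\gamma\psi(g)\le2m\big(1-\gamma(g\le-m)\big).$$

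Consequently,

$$\frac{\mu_{\mathcal C}(g\ge m)+\gamma(g\le-m)}2\le\frac12+\frac{C\Lambda\,d^{1/6}\big(q\ln(Lnd)\big)^2}{m}. \tag{10}$$

Take $m=c_0\sqrt d/2$. By part (a) and the hypothesis on $g$, the left side is at least $3/4-e^{-\Omega(d)}$. Rearranging proves the claim for all large $d$ in Lemma 3. ∎

### A.5 Proof of Theorem 3

Let $\mu$ be the law of $(c_i|Y_i|)_i$ for independent $c\sim\nu$ and $Y\sim\gamma$. It is $t$-matching. Choose the parameters as in Appendix A.3. The case $\tau>1$ again follows from the independent coupling, so assume $\tau\le1$.

Take $z_0(x)=\operatorname{sign}(x)$. It has law $\nu$ under $\mu$ and law $U$ under $\gamma$, and $V(z_0)=2d$. Each coordinate of $Rz_0$ depends on a single coordinate of $x$, which is standard Gaussian under both measures. The Gaussian arcsine identity gives $\mathbb E[\operatorname{sign}\cdot T_\tau\operatorname{sign}]=\frac2\pi\arcsin(e^{-\tau})$. Discarding the degrees above $D$ changes this by at most $e^{-\tau D}$. Hence

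$$\mathcal E(z_0)\le2d\Big(1-\frac2\pi\arcsin(e^{-\tau})+e^{-\tau D}\Big)\le Cd\sqrt\tau,$$

where we used $e^{-\tau D}\le1/(\tau D)\le\sqrt\tau$. By (9) and Lemma 4,

$$|\mathbb E_\nu g-\mathbb E_Ug|^2\le C\Lambda^2d\,(\sqrt\tau+1/t)\le C\Lambda^2d\,K^2t^{-1/3}.\qquad∎$$
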